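# Structure Selection with Narrow Spike-and-Slab Priors for Large Ising Networks of Bounded Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Marsman, Huth, Waldorp, and Ntzoufras showed that a continuous spike-and-slab prior, combined with the joint pseudolikelihood, selects the structure of an Ising network consistently when the number of variables $p$ is fixed and the sample size $n$ grows. We prove a finite-sample version that allows far more edges than observations. It applies to networks with bounded degrees and bounded parameters, slab variances of order one, and spike variances of order at most $1/(np^2)$. It requires no incoherence condition, no weak dependence, and no cap on the size of candidate structures. If the smallest association is $\alpha$ and the inclusion probability is suitably chosen, a sample of order $\alpha^{-2}\log(np)+\alpha^{-1}\sqrt p$ suffices. For these priors the exponent of $p$ is sharp: with $\alpha=n^{-a}$, $0<a<1/2$, and $p=n^b$, consistency is attainable for all degree and parameter bounds if and only if $b\le 2-2a$. The term in $\sqrt p$ disappears on lattices. It disappears on all graphs of bounded degree if two full-conditionals share an edge indicator but keep separate coefficients.

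*Keywords:* Ising model, pseudolikelihood, spike and slab, selection consistency, transport inequality

## Introduction

Networks of binary variables are commonly described by the Ising model, which gives a configuration $x\in\{0,1\}^p$ the probability

$$\Pr(x)\propto\exp\Big(\sum_i\mu_ix_i+\sum_{i<j}\sigma_{ij}x_ix_j\Big).\tag{1}$$

The pairs with $\sigma_{ij}\neq0$ form the structure of the network. Marsman, Huth, Waldorp, and Ntzoufras (2022) obtain a posterior distribution over structures by combining the joint pseudolikelihood (Besag, 1975) with the prior of George and McCulloch (1993). Their main theoretical result, which parallels that of Narisetty and He (2014) for regression, is that the true structure receives probability tending to one if the spike variance is of order $1/n$. The argument uses a Laplace approximation and keeps $p$ fixed. It therefore does not say how large a network can be learned from a given sample.

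Three lines of work bear on this question. First, Xue, Zou, and Cai (2012) studied penalized maximizers of the joint pseudolikelihood. Their selection results assume $n\gg s^3\log p$, where $s$ is the total number of edges, which means $n\gg p^3\log p$ for a connected network. Second, much smaller samples suffice when the full-conditionals are fitted separately (e.g., Barber & Drton, 2015). For bounded degrees and parameters, the nodewise estimator of Vuffray, Misra, Lokhov, and Chertkov (2016) attains the order $\alpha^{-2}\log p$, which no method can improve (Santhanam & Wainwright, 2012). Third, there is Bayesian theory for separate regressions, including contraction rates for nodewise Ising pseudoposteriors (Atchadé, 2017) and selection consistency for one generalized linear model (Lee, Chae, & Martin, 2024). These results do not extend directly to the joint pseudoposterior, in which each association links two regressions and errors can travel through the network.

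We have three aims, all for networks with bounded degrees and parameters and for a narrow spike. The first is a finite-sample bound on every Bayes factor against the true structure (Theorem 1). For fixed $\alpha$, it extends consistency from fixed $p$ to $p\le n^2$. The second is to show that, for polynomially small $\alpha$, the resulting boundary $p\approx n^2\alpha^2$ is sharp in the exponent (Theorem 2). Beyond it, the joint pseudoposterior fails on networks that nodewise methods recover. The third is to remove this limitation while retaining one posterior distribution over undirected graphs (Theorem 3).

The next section specifies the model. We then present the consistency results and end with a discussion. The technical arguments are in three appendices.

## Bayesian Model Specification

### The Joint Pseudolikelihood

The vector $\eta=(\mu,\sigma)$ has one coordinate for every vertex and one for every unordered pair. *Block* $i$ consists of $\mu_i$ and the $\sigma_{ij}$, $j\ne i$. Write

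$$\langle\eta,x\rangle_i=\mu_i+\sum_{j\ne i}\sigma_{ij}x_j,\qquad \psi(t)=\log(1+e^t),$$

and let $\mathbb E_n$ denote the average over $n$ independent observations $\mathbf X$. The product of the full-conditionals is $e^{-nL}$, where

$$L=\sum_iL_i,\qquad L_i(\eta)=\mathbb E_n\big[\psi(\langle\eta,x\rangle_i)-x_i\langle\eta,x\rangle_i\big]\ge0.\tag{2}$$

The data follow Eq. (1) with parameter $\eta^*$ and edge set $\gamma^*$. For $p\ge2$ and $0<\alpha\le1$, the class $\mathcal I_p(d,\omega,\alpha)$ contains the models in which every degree is at most $d$, every vertex satisfies $|\mu_i^*|+\sum_j|\sigma_{ij}^*|\le\omega$, and every edge satisfies $|\sigma^*_{ij}|\ge\alpha$. The bounds $d$ and $\omega$ can be arbitrarily large.

### The Spike-and-Slab Prior

A structure $\gamma$ is any set of pairs. Given $\gamma$, the coordinates of $\eta$ are independent. Main effects are standard normal, associations in $\gamma$ are $\mathcal N(0,\nu_1)$, and the other associations are $\mathcal N(0,\nu_0)$. We assume throughout that, for a constant $B\ge1$,

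$$B^{-1}\le\nu_1\le B,\qquad 0\le\nu_0\le\frac{B}{np^2}.\tag{3}$$

For fixed $p$, this includes the choice $\nu_0=\xi\nu_1/n$ of Marsman et al. (2022), for any fixed $\xi$.

Let $Z_\gamma$ be the prior expectation of $e^{-nL}$ given $\gamma$. The posterior probability $\Pi(\gamma\mid\mathbf X)$ is proportional to $Z_\gamma$ times the prior probability of $\gamma$. Unless stated otherwise, pairs are included independently with probability $\theta$, and we put $\lambda=\log\{(1-\theta)/\theta\}$.

The letters $c$ and $C$ denote positive constants that depend only on $(d,\omega,B)$ and may change between occurrences. The norm $\|\cdot\|$ is Euclidean. Vectors defined on a subset of the coordinates are padded with zeros.

## Structure Selection Consistency

We first bound the Bayes factors. We then consider networks of fixed and of growing size, and finally the version with separate coefficients.

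### A Finite-Sample Bound on the Bayes Factors

Let $N_j$ be the largest number of vertices in a ball of radius $j$ in the true graph. With a constant $q=q(d,\omega)\in(0,1)$ specified in Appendix A, define

$$\kappa=\sum_{j\ge0}q^j\sqrt{N_j}.$$

Since $N_j\le\min\{p,(d+1)^j\}$, we have $\sqrt{N_j}\le p^{1/2-c}(d+1)^{cj}$ for $c\le1/2$. Choosing $c$ with $q(d+1)^c<1$ gives

$$\kappa\le Cp^{1/2-c}.\tag{4}$$

Also, $\kappa\le C\sqrt{p_0}$ if no component has more than $p_0$ vertices. For $0<\delta\le1/2$, put

$$\varepsilon=\sqrt{\frac{\log(p/\delta)}n},\qquad r=\varepsilon+\kappa\varepsilon^2,\qquad \bar r=r+\sqrt{\frac{\log n}n}.\tag{5}$$

**Theorem 1.** *There are positive constants $c_0,C_0,C_1$, depending only on $(d,\omega,B)$, with the following property. Let the true model belong to $\mathcal I_p(d,\omega,\alpha)$, and suppose that*

$$n\ge C_0\left\{\frac{\log(np/\delta)}{\alpha^2}+\frac{\kappa\log(p/\delta)}{\alpha}\right\}.\tag{6}$$

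*With probability at least $1-\delta$, for all variances satisfying Eq. (3) and all structures $\gamma$,*

$$\frac{Z_\gamma}{Z_{\gamma^*}}\le\left(\frac{e^{C_1nr^2}}{\sqrt n}\right)^{|\gamma\setminus\gamma^*|}\exp\big(-c_0n\alpha^2|\gamma^*\setminus\gamma|\big).\tag{7}$$

*On the same event,*

$$1-\Pi(\gamma^*\mid\mathbf X)\le p^2\big(n^{-1/2}e^{C_1nr^2-\lambda}+e^{\lambda-c_0n\alpha^2}\big).\tag{8}$$

*In particular, $\Pi(\gamma^*\mid\mathbf X)\ge1-\delta$ for every $\lambda$ in the nonempty interval*

$$C_1nr^2+\log(2p^2/\delta)\le\lambda\le c_0n\alpha^2-\log(2p^2/\delta).\tag{9}$$

Bounding $Z_\gamma$ and $Z_{\gamma^*}$ separately would lose a factor exponential in $p$, which is too much when $p>n$. We instead compare both with one reference integral.

Let $\tilde\psi$ be the twice continuously differentiable function that equals $\psi$ on $[-\omega-1,\omega+1]$ and has $\tilde\psi''=\psi''(\omega+1)$ outside this interval. Then $\tilde\psi\ge\psi$, the function $\tilde\psi(t)-t/2$ is even, and $\tilde\psi''$ is Lipschitz with values in $[c,1/4]$. Define $\tilde L\ge L$ by using $\tilde\psi$ in Eq. (2). Let $S$ be the set of coordinates that are main effects or true edges, and let $e^{-P}$ be their prior density under $\gamma^*$. On $\mathbb R^S$, put

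$$V=n\tilde L+P,\qquad\tilde Z=\int e^{-V(w)}\,dw,\qquad Q(dw)=\tilde Z^{-1}e^{-V(w)}\,dw.$$

We call $Q$ the reference posterior.

Let $Z^0_\gamma$ be the value of $Z_\gamma$ at $\nu_0=0$. Since $\psi''\le1/4$, averaging $nL$ over the centered spike coordinates increases it by at most $np^2\nu_0/8$. Jensen's inequality therefore gives

$$Z_\gamma\ge e^{-B/8}Z_\gamma^0,\qquad\text{and hence}\qquad Z_{\gamma^*}\ge e^{-B/8}\tilde Z.\tag{10}$$

The matching upper bound is proved in Appendix B.

**Proposition 1.** *Let the model belong to $\mathcal I_p(d,\omega,\alpha)$, and let $\bar r$ be below a sufficiently small constant. With probability at least $1-\delta$, for all variances satisfying Eq. (3),*

$$Z_\gamma\le\tilde Z\,e^{Cn\varepsilon^2}\big(e^{Cnr^2}/\sqrt n\big)^{|\gamma\setminus\gamma^*|}\exp\big(-cn\alpha^2|\gamma^*\setminus\gamma|\big)\tag{11}$$

*holds for all $\gamma\supseteq\gamma^*$. If $\bar r/\alpha$ is also below a sufficiently small constant, it holds for all $\gamma$.*

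*Proof of Theorem 1.* For large $C_0$, Eq. (6) makes $\bar r/\alpha$ as small as required. Divide Eq. (11) by Eq. (10). For $\gamma\ne\gamma^*$, the factor $e^{Cn\varepsilon^2+B/8}$ can be absorbed into the factor for one false or missing edge, because $1<n\varepsilon^2\le nr^2$ and $r/\alpha$ is small. This proves Eq. (7).

Multiplying by the prior odds and summing over structures gives

$$\Pi(\gamma^*\mid\mathbf X)^{-1}\le\big(1+n^{-1/2}e^{C_1nr^2-\lambda}\big)^{p^2}\big(1+e^{\lambda-c_0n\alpha^2}\big)^{p^2}.$$

The inequality $1+t\le e^t$ yields Eq. (8). Under Eq. (9), each of its two terms is at most $\delta/2$. The interval is nonempty when $C_0$ is large. ∎

### Consequences for the Size of the Network

**The Fixed Network Case.** Fix the model and $\theta\in(0,1)$. For each fixed $\delta$, the quantity $nr^2$ stays bounded, so Eq. (8) gives

$$1-\Pi(\gamma^*\mid\mathbf X)=O_P(n^{-1/2}).$$

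This recovers the pseudolikelihood result of Marsman et al. (2022) and adds a rate.

**The Lattice Case.** If $N_j$ is bounded by a fixed polynomial in $j$, as for subgraphs of a lattice of fixed dimension, then $\kappa$ is bounded. A sample of order $\alpha^{-2}\log(np/\delta)$ then suffices. For fixed $\alpha$, the network can have exponentially many variables.

**The General Case.** By Eq. (4), a sample of order $\alpha^{-2}\log(np)+\alpha^{-1}\sqrt p$ suffices for fixed $\delta$ on every graph in the class. The next theorem, proved in Appendix C, shows that no smaller power of $p$ works for all $d$ and $\omega$.

**Theorem 2.** *Let $0<a<1/2$, $b>2-2a$, $\alpha=n^{-a}$ and $p=\lceil n^b\rceil$. There are $d$ and $\omega$, depending only on $(a,b)$, and models in $\mathcal I_p(d,\omega,\alpha)$ for all large $n$, with the following property. For every $B$ and every nonrandom sequence of variances satisfying Eq. (3), with probability tending to one there is a structure $\gamma$ with*

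$$|\gamma|=|\gamma^*|\qquad\text{and}\qquad Z_\gamma\ge e^{n\alpha^2}Z_{\gamma^*}.$$

*Consequently, $\Pi(\gamma^*\mid\mathbf X)\to0$ in probability under every structure prior that depends only on the number of edges.*

This covers every choice of $\theta$ and every hyperprior on $\theta$.

**Corollary 1.** *Let $0<a<1/2$, $b>0$, $\alpha=n^{-a}$ and $p=\lceil n^b\rceil$, and let the variances be nonrandom and satisfy Eq. (3). The following are equivalent:*

1. *For every $(d,\omega)$, some sequence $\theta_n$ gives $\Pi(\gamma^*\mid\mathbf X)\to1$ in probability, uniformly over $\mathcal I_p(d,\omega,\alpha)$.*
2. *$b\le2-2a$.*

*Statement 1 also holds for fixed $\alpha$ and $b\le2$.*

*Proof.* Necessity is Theorem 2. For sufficiency, take $\delta=1/n$ and $\lambda=n\alpha^2/\log n$. Eq. (4) shows that $\bar r/\alpha$ decays as a power of $n$, also for fixed $\alpha$ and $b\le2$. Hence Eqs. (6) and (9) hold for large $n$. ∎

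### Shared Indicators with Separate Coefficients

The failure in Theorem 2 arises because shared coefficients pass a small bias from one regression to the next. Consider instead the *untied* model. Block $i$ has its own coordinate $\sigma_{ij}$, and block $j$ has a different coordinate $\sigma_{ji}$. Given $\gamma$, these are independent. Both follow the slab if $\{i,j\}\in\gamma$, and both follow the spike otherwise. The true parameter is still symmetric. Scoring one graph by separately parameterized full-conditionals is the idea behind the marginal pseudolikelihood of Pensar, Nyman, Niiranen, and Corander (2017), who proved consistency for fixed $p$.

**Theorem 3.** *For the untied model, Theorem 1 holds with $\kappa$ replaced by $1$ in Eqs. (5) and (6). Thus, under Eq. (3), a sample of size $n\ge C\alpha^{-2}\log(np/\delta)$ suffices throughout $\mathcal I_p(d,\omega,\alpha)$, with $\lambda$ a suitable constant multiple of $\log(p/\delta)$.*

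*Proof.* Apart from Eq. (14), the proofs of Eq. (10) and Proposition 1 use only two facts about how blocks overlap and meet $S$. Each coordinate lies in at most two blocks, and each block has at most $d+1$ coordinates in $S$. Both remain true.

The matrix $A$ in Eq. (14) is now block diagonal with blocks of order at most $d+1$. Its inverse therefore has absolute row sums at most $\sqrt{d+1}/c_-$, so Eq. (14) holds with $\kappa=1$. Each false or missing edge now contributes two coordinates, which squares its factor in Eq. (11). After changing $C$, the squared factors are bounded by the original ones. The proof of Theorem 1 then applies, with $nr^2\le4\log(p/\delta)$. ∎

Every method needs order $\alpha^{-2}\log p$ observations, even for networks with one edge (Santhanam & Wainwright, 2012, Theorem 1 and its proof). For fixed $d\ge1$, $\omega\ge2$ and small $\delta$, and for $\alpha\ge1/p$, Theorem 3 and the lattice case therefore have the optimal order in $p$ and $\alpha$.

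## Discussion

Under Eq. (3), the joint pseudoposterior can identify a bounded-degree network with many more edges than observations. For polynomially small associations, its worst-case limit is $p\approx n^2\alpha^2$. Untying the coefficients removes this limit, and no rule is needed to reconcile conflicting neighborhoods.

The closest Bayesian procedure for large networks is that of Bhattacharyya and Atchadé (2019). It uses separate indicators for the two ends of an edge and deletes the spike coefficients from the pseudolikelihood. Here the indicators are shared and the spike coefficients remain. Arena and Marsman (2026) address a different weakness of the joint pseudoposterior, its calibration. We know of no earlier selection theorem for this posterior with growing $p$.

Several of our tools are borrowed. The transport inequality is due to Bobkov and Ledoux (2000), and we use the formulation of Cordero-Erausquin (2017). The curvature bound follows the small-ball method of Mendelson (2015). Bounding the inverse of a sparse matrix through polynomials follows Demko, Moss, and Smith (1984). Log-concave surrogates for a posterior appear, for example, in Altmeyer (2022).

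The results have limits. We have not tracked how the constants depend on $d$ and $\omega$, and the degree in Theorem 2 is very large. That theorem requires $a>0$ and uses the standard normal prior on the main effects. It does not settle the converse for fixed $\alpha$, for other main-effect priors, or for spikes wider than Eq. (3). We make no claims about the full Ising likelihood or about the running time of samplers.

## References

Altmeyer, R. (2022). *Polynomial time guarantees for sampling based posterior inference in high-dimensional generalised linear models.* arXiv:2208.13296.

Arena, G., & Marsman, M. (2026). *Bayesian inference for discrete Markov random fields through coordinate rescaling.* arXiv:2601.17205.

Atchadé, Y. F. (2017). On the contraction properties of some high-dimensional quasi-posterior distributions. *The Annals of Statistics, 45*, 2248–2273.

Barber, R. F., & Drton, M. (2015). High-dimensional Ising model selection with Bayesian information criteria. *Electronic Journal of Statistics, 9*, 567–607.

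Besag, J. (1975). Statistical analysis of non-lattice data. *The Statistician, 24*, 179–195.

Bhattacharyya, A., & Atchadé, Y. (2019). *Bayesian analysis of high-dimensional discrete graphical models.* arXiv:1907.01170.

Bobkov, S. G., & Ledoux, M. (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geometric and Functional Analysis, 10*, 1028–1052.

Cordero-Erausquin, D. (2017). Transport inequalities for log-concave measures, quantitative forms, and applications. *Canadian Journal of Mathematics, 69*, 481–501. arXiv:1504.06147.

Demko, S., Moss, W. F., & Smith, P. W. (1984). Decay rates for inverses of band matrices. *Mathematics of Computation, 43*, 491–499.

Devroye, L., Györfi, L., & Lugosi, G. (1996). *A probabilistic theory of pattern recognition.* Springer.

George, E. I., & McCulloch, R. E. (1993). Variable selection via Gibbs sampling. *Journal of the American Statistical Association, 88*, 881–889.

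Ledoux, M. (2001). *The concentration of measure phenomenon.* American Mathematical Society.

Lee, J., Chae, M., & Martin, R. (2024). *Advances in Bayesian model selection consistency for high-dimensional generalized linear models.* arXiv:2408.04359.

Marsman, M., Huth, K., Waldorp, L. J., & Ntzoufras, I. (2022). Objective Bayesian edge screening and structure selection for Ising networks. *Psychometrika, 87*. Preprint title: *Objective Bayesian edge screening and structure selection for networks of binary variables.*

Mendelson, S. (2015). Learning without concentration. *Journal of the ACM, 62*(3), Article 21.

Narisetty, N. N., & He, X. (2014). Bayesian variable selection with shrinking and diffusing priors. *The Annals of Statistics, 42*, 789–817.

Pensar, J., Nyman, H., Niiranen, J., & Corander, J. (2017). Marginal pseudo-likelihood learning of discrete Markov network structures. *Bayesian Analysis, 12*, 1195–1215.

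Santhanam, N. P., & Wainwright, M. J. (2012). Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Transactions on Information Theory, 58*, 4117–4134.

Vuffray, M., Misra, S., Lokhov, A. Y., & Chertkov, M. (2016). Interaction screening: Efficient and sample-optimal learning of Ising models. *Advances in Neural Information Processing Systems, 29*.

Xue, L., Zou, H., & Cai, T. (2012). Nonconcave penalized composite conditional likelihood estimation of sparse Ising models. *The Annals of Statistics, 40*, 1403–1429.

## Appendix A: The Reference Posterior

In Appendices A and B, $\bar r$ is below a sufficiently small constant. Since $n\bar r^2\ge\log(np/\delta)$, this also makes $n$ large.

Call a matrix *local* if its $(k,l)$ entry vanishes unless coordinates $k$ and $l$ share a block. On $S$, a local matrix has at most $2d+2$ nonzero entries per row and column. Its spectral norm is thus at most $C$ times its largest absolute entry.

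Let $H=\mathbb E\nabla^2L(\eta^*)$, and let $H_S$ be its restriction to $S$. All true full-conditional probabilities lie in $[c,1-c]$, so every configuration of the neighbors of a vertex has probability at least $c$. For $u\in\mathbb R^S$, it follows that

$$u^\top H_Su=\sum_i\mathbb E\big[\psi''(\langle\eta^*,x\rangle_i)\langle u,x\rangle_i^2\big]\ge c\|u\|^2.$$

Write $\rho(t)=\min(t^2,|t|)$ and $|u|_i=(\sum_{j\ne i}u_{ij}^2)^{1/2}$. The latter omits the main effect.

**Lemma 1.** *With probability at least $1-\delta$, the following hold.*

*(a) All entries of $\nabla L_i(\eta^*)$, for every $i$, and of $\nabla^2L(\eta^*)-H$ have absolute value at most $C\varepsilon$.*

*(b) The vector $\Delta=-H_S^{-1}\nabla_SL(\eta^*)$ satisfies $\|\Delta\|_\infty\le C\varepsilon$.*

*(c) For every $i$ and every $u$ with at most $c/\bar r^2$ nonzero coordinates in block $i$, we have $\mathbb E_n\rho(\langle u,x\rangle_i)\ge c\rho(|u|_i)$.*

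*Proof.* We allow failure probability $\delta/3$ for each part. Part (a) follows from Hoeffding's inequality and a union bound. For the other parts, properly color the true graph with $d+1$ colors. Variables of one color are independent given the remaining variables.

For (b), let $u$ be a row of $H_S^{-1}$, so that $\|u\|\le C$. Then

$$u\cdot\nabla_SL(\eta^*)=\mathbb E_n\sum_i\{\psi'(\langle\eta^*,x\rangle_i)-x_i\}\langle u,x\rangle_i.$$

Restrict the sum to one color and condition on the other colors in all observations. The factor $\langle u,x\rangle_i$ involves only neighbors of $i$, so the terms are independent and centered. Within one observation, their squared bounds sum to at most $2(d+1)\|u\|^2$. Hoeffding's inequality and a union bound over colors and rows prove (b).

For (c), fix $i$ and $u$. Some color class, with $i$ removed, carries at least a fraction $1/(d+1)$ of $|u|_i^2$. Given the variables outside this set, $Y=\langle u,x\rangle_i$ is a constant plus a linear combination of independent centered Bernoulli variables with variances at least $c$. Conditionally, therefore, $\mathbb EY^2\ge c|u|_i^2$ and $\mathbb EY^4\le C(\mathbb EY^2)^2$. The Paley–Zygmund inequality gives a constant $c_*\in(0,1/2)$ with

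$$\Pr(|Y|\ge c_*|u|_i)\ge2c_*.$$

For a fixed support of size $k$, these events are unions of two half-spaces in dimension at most $k$. Their shatter coefficient is at most $(n+1)^{2k+2}$. By the Vapnik–Chervonenkis inequality (Devroye, Györfi, & Lugosi, 1996, Theorem 12.5), some empirical frequency deviates by more than $c_*$ with probability at most $8(n+1)^{2k+2}e^{-nc_*^2/32}$. Take $k=\min(p,\lfloor c/\bar r^2\rfloor)$ and sum over at most $p^{k+1}$ choices of vertex and support. For small $c$ the result is at most $\delta/3$. Finally, $\rho(c_*t)\ge c_*^2\rho(t)$. ∎

**Lemma 2.** *On the event of Lemma 1, the mean $\bar w$ of $Q$ satisfies*

$$\|\bar w-\eta^*\|_\infty\le Cr,\qquad\|\bar w-\eta^*\|\le C\sqrt p\,\varepsilon.\tag{12}$$

*For every continuously differentiable $f\in L^2(Q)$, every $k\in S$ and every $t>0$,*

$$\operatorname{Var}_Qf\le\frac Cn\mathbb E_Q\|\nabla f\|^2,\qquad Q(|w_k-\bar w_k|>t)\le2e^{-cnt^2}.\tag{13}$$

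*The same holds if $P$ is replaced by any convex quadratic form whose matrix is local with entries bounded by a constant.*

*Proof.* Because $\tilde\psi''\ge c$ and $\psi''\le1/4$, we have $\nabla_S^2\tilde L(w)\succeq c\nabla_S^2L(\eta^*)$ for all $w$. By Lemma 1(a) and locality, $\nabla_S^2L(\eta^*)\succeq H_S/2$. Also $0\preceq\nabla^2P/n\preceq I$. Hence $\nabla^2V/n$ is local, with spectrum in an interval $[c_-,C_+]$ that depends only on $(d,\omega)$. Eq. (13) consists of the Poincaré and Gaussian concentration inequalities for a density $e^{-V}$ with $\nabla^2V\succeq c_-nI$ (Bobkov & Ledoux, 2000; Ledoux, 2001).

Define $q=1-c_-/C_+$. If $A$ is symmetric and local with spectrum in $[c_-,C_+]$, then

$$A^{-1}=C_+^{-1}\sum_{j\ge0}(I-A/C_+)^j.$$

A row of the $j$th power has Euclidean norm at most $q^j$. If its index lies in block $i$, it is supported on the blocks within graph distance $j$ of $i$, which contain at most $(d+1)N_j$ coordinates of $S$. By Cauchy–Schwarz,

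$$\|A^{-1}v\|_\infty\le C\kappa\|v\|_\infty\quad\text{for all }v.\tag{14}$$

Each $\partial_kV$ depends on at most $2d+2$ coordinates and has a $Cn$-Lipschitz gradient. Expand it to first order at $\bar w$ and take expectations. Since $\mathbb E_Q\nabla V=0$ and each coordinate has variance at most $C/n$, we obtain $\|\nabla V(\bar w)\|_\infty\le C$.

Expanding at $\eta^*$ and using Lemma 1(a,b) gives, entrywise,

$$\nabla V(\eta^*+\Delta)=n\{\nabla_SL(\eta^*)+H_S\Delta\}+O(n\varepsilon^2+1)=O(n\varepsilon^2).$$

The difference of these two gradients is $nA(\bar w-\eta^*-\Delta)$, where $A$ is the average of $\nabla^2V/n$ along the connecting segment. Thus $\bar w-\eta^*-\Delta$ has maximum norm at most $C\kappa\varepsilon^2$, by Eq. (14), and Euclidean norm at most $C\sqrt p\,\varepsilon^2$. Adding $\Delta$ proves Eq. (12). ∎

## Appendix B: Proof of Proposition 1

We use the following transport inequality (Cordero-Erausquin, 2017, Proposition 1 of the arXiv version). Suppose that $V$ is locally Lipschitz, $\int(1+\|w\|^2+\|\nabla V\|^2)e^{-V}<\infty$, and $Q\propto e^{-V}$. Then every absolutely continuous probability measure $Q'$ satisfies

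$$\inf\mathbb E\big[V(y)-V(w)-\nabla V(w)\cdot(y-w)\big]\le\mathrm{KL}(Q'\,\|\,Q),$$

where the infimum is over couplings of $w\sim Q$ and $y\sim Q'$.

Take $Q'\propto e^{-U}$, with $V-U$ integrable under $Q'$. Suppose that $U(y)-V(w)-\nabla V(w)\cdot(y-w)\ge\Gamma(w)$ for all $y,w$, where $\Gamma$ is $Q$-integrable. The left side of the transport inequality is at least $\mathbb E_{Q'}(V-U)+\mathbb E_Q\Gamma$. The right side equals $\mathbb E_{Q'}(V-U)+\log(\tilde Z/\int e^{-U})$. Therefore

$$\int e^{-U}\le\tilde Z\exp(-\mathbb E_Q\Gamma).\tag{15}$$

The integrability conditions hold below, because the potentials grow quadratically on their domains.

Work on the event of Lemma 1. Put $F=\gamma\setminus\gamma^*$ and $M=\gamma^*\setminus\gamma$. Write $\eta=y+\beta+\zeta$, with $y$ supported on $S$, $\beta$ on $F$, and $\zeta$ on the remaining coordinates.

**Step 1. Removing crowded blocks.** Let $f_i$ be the number of coordinates of $F$ in block $i$. For a small constant $c_1$ chosen below, set

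$$\mathcal K=\{i:f_i>c_1/\bar r^2\},\qquad L^\circ=\sum_{i\notin\mathcal K}L_i\le L.$$

Then $|\mathcal K|\le2\bar r^2|F|/c_1$. Let $S_0$ consist of the coordinates of $S$ all of whose blocks belong to $\mathcal K$, and let $M_1=M\setminus S_0$.

We bound $e^{-nL}$ by $e^{-nL^\circ}$, which does not depend on $y_k$ for $k\in S_0$. The prior of such a coordinate can therefore be replaced by $C$ times its prior under $\gamma^*$, restricted to $|y_k-\eta_k^*|\le1$.

For $k\in M_1$, the function $nL^\circ$ is $2n$-Lipschitz in $y_k$. At the cost of a constant factor, we may thus add an independent $\mathcal N(0,n^{-2})$ variable to $y_k$. The resulting $\mathcal N(0,\nu_0+n^{-2})$ density is at most $Cne^{-cny_k^2}$ times the slab density. Since $|S_0|\le(d+1)|\mathcal K|$,

$$Z_\gamma\le(Cn)^{|M|}C^{|\mathcal K|}\,\mathbb E_{\beta,\zeta}\int e^{-U(y)}\,dy.\tag{16}$$

Here the expectation is under the prior, and

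$$U(y)=nL^\circ(y+\beta+\zeta)+P(y)+cn\sum_{k\in M_1}y_k^2$$

if $|y_k-\eta_k^*|\le1$ for all $k\in S_0$. Otherwise $U(y)=\infty$.

**Step 2. The tangent bound at regular points.** Call $w$ *regular* if $\|w-\eta^*\|_\infty\le C_2\bar r$. By Lemma 2, we can fix $C_2$ so that the other points have $Q$-probability at most $(np)^{-4}$. Near a regular point, $\tilde L=L$. Put

$$r_i=\varepsilon+\sum_{k\in\text{block }i}|w_k-\eta_k^*|.$$

At regular points, $r_i\le C\bar r$, $L_i(w)\le C$, and $\|\nabla L_i(w)\|_\infty\le Cr_i$.

Fix a regular $w$ and a point $y$ with $U(y)<\infty$. Let $u=y-w+\beta$, $t_i=|u|_i$, and

$$D_i=L_i(w+u+\zeta)-L_i(w)-\nabla L_i(w)\cdot(u+\zeta).$$

By convexity of $P$, the quantity $n^{-1}\{U(y)-V(w)-\nabla V(w)\cdot(y-w)\}$ is at least

$$\sum_{i\notin\mathcal K}\{D_i+\nabla L_i(w)\cdot(\beta+\zeta)\}-\sum_{i\in\mathcal K}\{L_i(w)+\nabla L_i(w)\cdot(y-w)\}+c\sum_{k\in M_1}y_k^2.\tag{17}$$

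For $|s|\le\omega+1$, we have $\psi(s+t)-\psi(s)-\psi'(s)t\ge c\rho(t)$. Moreover, $\rho(s)\le4\rho(s+t)+4t^2$ for all $s,t$. If $c_1$ is small, Lemma 1(c) applies to $u$ in every block $i\notin\mathcal K$. These facts give $c\rho(t_i)\le D_i+\mathbb E_n\langle\zeta,x\rangle_i^2$. Since $D_i\ge D_i/(8B)$,

$$\sum_{i\notin\mathcal K}D_i\ge4c_2\sum_{i\notin\mathcal K}\rho(t_i)-\frac{W}{8Bn},\qquad W=n\sum_i\mathbb E_n\langle\zeta,x\rangle_i^2,\tag{18}$$

where $c_2$ does not depend on $c_1$. We use the first term on the right in four equal parts.

*False edges.* For $0\le s\le c_2$ and $t\ge0$, we have $st\le c_2\rho(t)+s^2/c_2$. Choose $c_1$ so small that $Cr_i\sqrt{f_i}\le c_2$ for $i\notin\mathcal K$. Then

$$|\nabla L_i(w)\cdot\beta|\le Cr_i\sqrt{f_i}\,t_i\le c_2\rho(t_i)+Cf_ir_i^2.$$

*Crowded blocks.* Consider $k\in S$ in a block of $\mathcal K$. If $k\in S_0$, then $|y_k-w_k|\le2$. Otherwise $k$ is a pair that also lies in a block $j\notin\mathcal K$, and $|y_k-w_k|\le t_j\le1+\rho(t_j)$. Each $j$ occurs at most $d$ times. The sum over $\mathcal K$ in Eq. (17) is therefore at most $C|\mathcal K|+C\bar r\sum_{j\notin\mathcal K}\rho(t_j)$, and $C\bar r\le c_2$.

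*Missing edges.* Each $k\in M_1$ lies in a block $j\notin\mathcal K$. Since $\bar r/\alpha$ is small, $|w_k|\ge\alpha/2$. Hence $|y_k|\ge\alpha/4$ or $t_j\ge\alpha/4$. Again each $j$ occurs at most $d$ times, so

$$c\sum_{k\in M_1}y_k^2+c_2\sum_{j\notin\mathcal K}\rho(t_j)\ge c\alpha^2|M_1|\ge c\alpha^2|M|-C|\mathcal K|.$$

For the fourth part we use $t_i\ge|\beta|_i$. At regular points we can thus take

$$\Gamma(w)=cn\alpha^2|M|+c_2n\sum_{i\notin\mathcal K}\rho(|\beta|_i)-Cn\sum_if_ir_i^2-Cn|\mathcal K|+n\nabla L^\circ(w)\cdot\zeta-\frac W{8B}.$$

**Step 3. The remaining points.** We have $U\ge P$ and $\nabla^2P\succeq B^{-1}I$. For every $w$, therefore,

$$U(y)-V(w)-\nabla V(w)\cdot(y-w)\ge-n\tilde L(w)-Cn^2\|\nabla_S\tilde L(w)\|^2\ge-Cn^2(p+\|w\|^2).$$

Use the last expression as $\Gamma$ at points that are not regular. Lemma 2 gives $\mathbb E_Q(p+\|w\|^2)^2\le Cp^2$. By Cauchy–Schwarz, these points contribute at least $-Cn^2p(np)^{-2}\ge-C$ to $\mathbb E_Q\Gamma$.

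**Step 4. Integrating the spike.** Lemma 2 gives $\mathbb E_Qr_i^2\le Cr^2$ and $\sum_i\mathbb E_Qr_i^2\le Cp\varepsilon^2$. Consequently, the vector $\bar g=\mathbb E_Q[\mathbf 1_{\text{regular}}\nabla L^\circ(w)]$ satisfies $\|\bar g\|^2\le Cp^2\varepsilon^2$.

Under the prior, $W$ is a combination of independent $\chi_1^2$ variables with nonnegative weights summing to at most $np^2\nu_0\le B$. Hence $\mathbb Ee^{W/(4B)}\le\sqrt2$, and Cauchy–Schwarz gives

$$\mathbb E_\zeta e^{-n\bar g\cdot\zeta+W/(8B)}\le2\exp(n^2\nu_0\|\bar g\|^2)\le e^{Cn\varepsilon^2}.$$

Now combine Eqs. (15) and (16). The factor $(Cn)^{|M|}$ is absorbed because $\log n\le n\bar r^2$ and $\bar r/\alpha$ is small whenever $M\ne\emptyset$. We obtain

$$\frac{Z_\gamma}{\tilde Z}\le e^{Cn\varepsilon^2+Cnr^2|F|+Cn|\mathcal K|-cn\alpha^2|M|}\;\mathbb E_\beta\exp\Big\{-cn\sum_{i\notin\mathcal K}\rho(|\beta|_i)\Big\}.$$

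**Step 5. Integrating the slab.** If $nr^2\ge\frac14\log n$, then $\bar r\le3r$ and $|\mathcal K|\le Cr^2|F|$. The last expectation is at most $1\le(e^{2nr^2}/\sqrt n)^{|F|}$, and Eq. (11) follows.

Otherwise $p<n^{1/4}$ and $\bar r^2\le3\log(n)/n$. Then $\mathcal K$ is empty and $|F|\le\sqrt n$. Since $\sum_i\rho(|\beta|_i)\ge\min(1,\|\beta\|^2)$, the expectation is at most

$$(1+2cn\nu_1)^{-|F|/2}+e^{-cn}\le2(C/\sqrt n)^{|F|}.$$

As $nr^2\ge n\varepsilon^2>1$, this again gives Eq. (11). ∎

## Appendix C: Proof of Theorem 2

We construct a module in which the prior on the main effects perturbs each estimating equation by order $1/n$. The shared coefficients amplify these perturbations until they support a false edge.

Fix $\varsigma\in(0,a/3)$ with $2-2a+4\varsigma<b$, and fix an integer $m\ge3^{2/\varsigma}$. In particular, $m\ge81$. Constants may now depend on $m$, and $n$ is large. With $h=\lfloor(2-2a+4\varsigma)\log_mn\rfloor$,

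$$m^{h/2}\asymp n^{1+2\varsigma}\alpha,\qquad3^h\le n^\varsigma.\tag{19}$$

**Step 1. The module.** Take a complete $m$-ary tree with levels $0,\dots,h$ and root $o$. Give $o$ a parent $o'$ at level $-1$. Join each vertex on levels $1,\dots,h$ to its parent by a *weak* edge and to its grandparent by a *strong* edge. The pair $e_1=\{o',o\}$ is not an edge. Attach new pendant vertices by strong edges until every vertex on levels $-1,\dots,h$ has exactly $D=m^2+1$ strong edges.

The module has $p_0\asymp m^h$ vertices and degrees at most $D+m+1$. Its strong edges form two trees, one containing the even levels and one the odd levels.

Put $s_i=2x_i-1$, $\tanh J=m^{-1/2}$, and $\tanh\tau=\tanh J\tanh\alpha$. Generate the spins in the following order.

- Draw $(s_{o'},s_o)$ with probability proportional to $\exp(m\tau s_{o'}s_o)$.
- Draw each tree vertex $j$, given its parent $i$ and grandparent $i'$, with probability proportional to $\exp\{s_j(Js_{i'}+\alpha s_i)\}$.
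- Draw each pendant vertex $j$, given its neighbor $i$, with probability proportional to $\exp(Js_is_j)$.

Because $\cosh(Js_{i'}+\alpha s_i)\propto\exp(\tau s_{i'}s_i)$, the joint law is proportional to $\exp(\sum_{i<j} J_{ij}s_is_j)$. The coupling $J_{ij}$ is $J$ on strong edges, $\alpha$ on weak edges into level $h$, $\alpha-m\tau$ on the other weak edges, and zero on $e_1$. This is Eq. (1) with $\sigma^*_{ij}=4J_{ij}$ and $\mu_i^*=-\frac12\sum_j\sigma^*_{ij}$. Since $\alpha-m\tau\sim(1-\sqrt m)\alpha$, the module belongs to $\mathcal I_{p_0}(d,\omega,\alpha)$, with $d$ and $\omega$ depending only on $m$.

The *mirror module* is obtained by flipping every spin in the odd strong tree. This negates the weak couplings, so it belongs to the same class.

In Steps 1–3, all notation refers to one module. Let $\eta^0$ and $H^0$ be the values of $\eta^*$ and $H$ at $\alpha=0$, with $S$ still including the weak edges. Then

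$$\|\eta^*-\eta^0\|_\infty\le C\alpha,\qquad|H_{kl}-H^0_{kl}|\le C\alpha\quad(k,l\in S\cup\{e_1\}).\tag{20}$$

To prove the second bound, note that

$$|\mathbb Es_is_j|=|\mathbb E\tanh(Js_{i'}s_i+\alpha)|\le m^{-1/2}|\mathbb Es_{i'}s_i|+\alpha.$$

The initial correlation is $\tanh(m\tau)=O(\alpha)$. By induction and symmetry under a global flip, the law of every parent–child pair is within $C\alpha$ of uniform, independently of $h$. The spins entering one block's contribution to $H_{kl}$ are generated from one such pair by a bounded number of transitions. Each transition changes by $O(\alpha)$, as does the integrand. This proves Eq. (20).

**Step 2. A direction with a large prior derivative.** Define $g_0,\dots,g_{h+1}$ by

$$g_0=1,\qquad g_{h+1}=0,\qquad g_{\ell-1}+(3-1/m)g_\ell+g_{\ell+1}=0\quad(1\le\ell\le h).\tag{21}$$

Solving backwards and then normalizing shows that the solution exists, that its signs alternate, and that $2\le|g_{\ell-1}/g_\ell|\le3$ for $1\le\ell\le h$.

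Let $u$ equal $m^{-\ell/2}g_\ell$ on each parent–child pair whose child has level $\ell$. Thus $u_{e_1}=1$. Let $u$ vanish on all other pairs, and give it main effects $u_i=-\frac12\sum_ju_{ij}$. Then

$$\|u\|^2\le C\sum_\ell g_\ell^2\le C,\qquad \langle u,x\rangle_i=\tfrac12\sum_ju_{ij}s_j.$$

We claim that

$$(H^0u)_S=0.\tag{22}$$

At $\alpha=0$, the two strong trees are independent. The weight $\psi''(\langle\eta^0,x\rangle_i)$ depends on the strong tree containing $i$, whereas $\langle u,x\rangle_i$ is a centered function of the other tree. Thus $H^0u$ vanishes on main effects and strong edges.

The weight has the same expectation $\chi$ at every vertex on levels $-1,\dots,h$, because each has $D$ strong neighbors. A vertex has correlation $m^{-1/2}$ with its grandparent and $1/m$ with each sibling. For a weak edge into level $\ell$, the blocks of the parent and the child therefore contribute

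$$\frac\chi4m^{-\ell/2}\{g_{\ell-1}+(2-1/m)g_\ell\}\qquad\text{and}\qquad\frac\chi4m^{-\ell/2}\{g_\ell+g_{\ell+1}\}.$$

Their sum is zero by Eq. (21), which proves Eq. (22).

On the vertices at levels $-1,\dots,h$, we have $\mu_i^0=-2DJ$. No pair has both $u_{ij}$ and $\sigma^0_{ij}$ nonzero. Hence

$$|u_S\cdot\nabla P(\eta^0)|=2DJ\Big|\sum_{\ell=0}^hm^{\ell/2}g_\ell\Big|\ge DJ\,m^{h/2}3^{-h}.\tag{23}$$

The inequality holds because each term of the sum is at most one third of the next in absolute value, and $|g_h|\ge3^{-h}$.

**Step 3. One of the two modules has a large false-edge score.** Let $G=\mathbb E_Q\partial_{e_1}\tilde L(w)$, and let $G'$ be the same quantity for the mirror module. Couple the two samples by flipping the odd strong tree in every observation. Work on the event of Lemma 1 for the original module, with $\delta=1/n$. Since $\kappa\le C\sqrt{p_0}$, Eq. (19) gives

$$r+\alpha\le C\alpha n^{2\varsigma}\log n=o(n^{-\varsigma}).\tag{24}$$

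Put $R(w)=u\cdot\nabla\tilde L(w)$. From $\mathbb E_Q\nabla V=0$ and $u_{e_1}=1$,

$$G=\mathbb E_QR+n^{-1}u_S\cdot\nabla P(\bar w).$$

Let $\pi_i=1$ on the even strong tree and $\pi_i=-1$ on the odd one. In the coordinates $\phi_i=\mu_i+\frac12\sum_j\sigma_{ij}$ and $\sigma_{ij}$, define the linear involution $T$ by

$$\phi_i\mapsto\pi_i\phi_i,\qquad\sigma_{ij}\mapsto\pi_i\pi_j\sigma_{ij}.$$

It preserves $\mathbb R^S$ and has bounded norm there. Also $T\eta^0=\eta^0$ and $Tu=-u$. Because $\tilde\psi(t)-t/2$ is even, the loss $\tilde L'$ of the flipped sample satisfies $\tilde L'(T\eta)=\tilde L(\eta)$.

For $0\le t\le1$, let $Q_t\propto\exp\{-n\tilde L-(1-t)P-tP\circ T\}$, with mean $\bar w_t$. The $i$th main effect of $Tw$ is a linear function of block $i$ with bounded coefficients, so Lemma 2 applies to every $Q_t$. We have $Q_0=Q$, and the reference posterior of the mirror module is the image of $Q_1$ under $T$. Therefore

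$$G'=-\mathbb E_{Q_1}R+n^{-1}u_S\cdot\nabla P(T\bar w_1).$$

By Eq. (22), $\nabla_SR=\{(\nabla^2\tilde L(w)-H^0)u\}_S$. On $S\cup\{e_1\}$, the matrix in parentheses is local. Its entries have $L^2(Q_t)$ norm at most $C(r+\alpha)$, by Lemma 1(a), Lemma 2 and Eq. (20). Thus

$$\mathbb E_{Q_t}\|\nabla_SR\|^2\le C(r+\alpha)^2.$$

Lemma 2 also gives $\mathbb E_{Q_t}\|\nabla(P\circ T-P)\|^2\le Cp_0$. By Cauchy–Schwarz and Eq. (13),

$$\Big|\frac d{dt}\mathbb E_{Q_t}R\Big|=\big|\operatorname{Cov}_{Q_t}(R,P\circ T-P)\big|\le\frac{C(r+\alpha)\sqrt{p_0}}n.$$

Both $\bar w$ and $T\bar w_1$ are within Euclidean distance $C(r+\alpha)\sqrt{p_0}$ of $\eta^0$. Adding the expressions for $G$ and $G'$, and using Eqs. (19), (23) and (24), yields

$$|G+G'|\ge\frac{m^{h/2}}n\{c3^{-h}-C(r+\alpha)\}\ge c\alpha n^\varsigma.$$

This holds with probability at least $1-1/n$. Hence, for at least one of the two modules, the score has absolute value at least $c\alpha n^\varsigma$ with probability at least $1/3$.

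**Step 4. The full network.** Take the disjoint union of $\lceil\log n\rceil$ copies of each module. Add a separate edge $e_0$ with association $\alpha$, and add isolated vertices until there are $p$ vertices. These additional vertices have zero main effects. The construction is possible because $p_0\log n=o(n^b)$, and it does not depend on the prior.

The reference posterior of the full network factorizes over components, and the data in different components are independent. With probability tending to one, the following therefore hold together:

- some module has a pair $e_1$ whose score $G$ satisfies $|G|\ge c\alpha n^\varsigma$;
- the event of Lemma 1 with $\delta=1/n$ holds for the full network;
- the same event holds for the component $e_0$ on its own.

For the full network $\kappa\le C\sqrt{p_0}$, so $\bar r\to0$. Proposition 1 with $\gamma=\gamma^*$ gives $Z_{\gamma^*}\le n^C\tilde Z$, where $C$ may depend on $b$.

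For the component $e_0$, we have $r\le C\sqrt{\log(n)/n}\le\alpha$. By Lemmas 1 and 2, both $\mathbb E_Qw_{e_0}^2$ and $\mathbb E_Q(\partial_{e_0}\tilde L)^2$ are at most $C\alpha^2$.

Let $\gamma=(\gamma^*\setminus\{e_0\})\cup\{e_1\}$. Obtain $w^\beta$ from $w$ by setting coordinate $e_0$ to zero and coordinate $e_1$ to $\beta$. The two coordinates share no block, and the second derivative of $\tilde L$ in either is at most $1/2$. Thus

$$\mathbb E_Q\{\tilde L(w^\beta)-\tilde L(w)\}\le\beta G+\beta^2/4+C\alpha^2.$$

Let $\beta\sim\mathcal N(0,\nu_1)$. Since $L\le\tilde L$, and since the prior of the unused coordinate $w_{e_0}$ integrates to one, Jensen's inequality gives

$$\frac{Z^0_\gamma}{\tilde Z}\ge\mathbb E_\beta\mathbb E_Qe^{-n\{\tilde L(w^\beta)-\tilde L(w)\}}\ge e^{-Cn\alpha^2}\,\mathbb E_\beta e^{-n\beta G-n\beta^2/4}\ge\frac c{\sqrt n}\,e^{cnG^2-Cn\alpha^2}.$$

Together with Eq. (10), this yields

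$$\log\frac{Z_\gamma}{Z_{\gamma^*}}\ge cn^{1+2\varsigma}\alpha^2-Cn\alpha^2-C\log n\ge n\alpha^2$$

for large $n$. Since $|\gamma|=|\gamma^*|$, every prior that depends only on the number of edges gives $\Pi(\gamma^*\mid\mathbf X)\le e^{-n\alpha^2}\to0$. ∎
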